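\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\RR{{\mathbb R}}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\def\Warping{{\mathcal W}}
\DeclareMathOperator{\cost}{cost}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ip{\langle}{\rangle}

\title{On the number of sequences that DBA realigns at once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DTW Barycenter Averaging (DBA) computes an average of length $k$ for $n$ sequences of $m$ points in $\RR^d$. It alternates between realigning all sequences to the current average and recomputing the average. The smoothed bound of Br\"uning, Driemel, Erg\"ur and R\"oglin on its number of iterations is exponential in $n/d$. We ask whether this dependence is caused by the number of sequences that are averaged or by the number that are realigned at the same time. We show that it disappears as soon as one random sequence per iteration keeps its old alignment. On a Gaussian perturbation of any input, and from any start, the algorithm then reaches a fixed point of DBA after polynomially many iterations, with high probability in every dimension and in expectation for $d\geq2$. The same holds for random batches of any size $b<n$ and for adversarial batches of size $O(d)$.

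Without the perturbation no choice of batches helps: a single real-valued sequence can force $(m/k)^{\Omega(k)}$ iterations. For unmodified DBA our construction gives $(m/k)^{\Omega(k\min\{n,d\})}$ iterations, which for $n\leq d$ is tight up to the constant in the exponent. We also lower the general worst-case upper bound from $n^{O(dk)}m^{O(dk^2)}$ to $(nm)^{O(dk\log k)}$.
\end{abstract}

\section{Introduction}

The DBA algorithm of Petitjean, Ketterlin and Gan\c{c}arski~\cite{PKG} is the standard heuristic for averaging time series under dynamic time warping (DTW). Finding an optimal average is NP-hard~\cite{BFN}, and DBA settles for a fixed point of two alternating steps. The first aligns every input sequence optimally to the current average. The second moves every point of the average to the mean of the input points aligned to it. Schultz and Jain~\cite{SJ} proved that this process terminates.

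The number of iterations was first studied by Br\"uning, Driemel, Erg\"ur and R\"oglin~\cite{BDER}. For $n$ sequences of $m$ points in $\RR^d$ and an average of length $k$, they prove a worst-case upper bound of $n^{O(dk)}m^{O(dk^2)}$. They also obtain a lower bound of $2^{\Omega(k)}$ for two sequences in the plane by adapting Vattani's construction for the $k$-means method~\cite{Vat}. In the model of smoothed analysis~\cite{ST}, with Gaussian noise of standard deviation $\sigma$ and $d\geq2$, they bound the expected number of iterations by $\widetilde O(n^2m^{8n/d+6}d^4k^6\sigma^{-2})$. This is exponential in the typical application, where many sequences of low dimension are averaged. The $k$-means method, in contrast, has polynomial smoothed complexity in all parameters~\cite{AMR}.

\subparagraph{Objective}
The parameter $n$ has two roles in DBA. It is the number of sequences that contribute to the average, and it is the number of sequences that are realigned between two updates of the average. We ask which role is responsible for the factor $m^{8n/d}$. To separate them, we realign only a batch of $b$ sequences per iteration, while the others contribute with their old alignments. This does not change the set of fixed points. How large can $b$ be if we want a polynomial bound?

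Partial updates of this kind are familiar from incremental EM~\cite{NH}. They differ from the stochastic subgradient method of~\cite{SJ}, which uses step sizes and does not store alignments. The closest earlier result that we know is due to Har-Peled and Sadri~\cite{HS}: if $k$-means reassigns one misclassified point at a time, then its number of steps is polynomial in the input size and the spread. Their proof uses that a center cannot be very close to two different input points. In DBA, a single realignment can exchange many points at each of the $k$ centers, in exponentially many ways, and the effects of these points can cancel.

\subparagraph{Overview}
Section~\ref{sec:upper} contains upper bounds for a fixed input. We first show that DBA stops after $(nm)^{O(dk\log k)}$ iterations. We then bound the number of iterations with batches in terms of a separation property. For random batches this property consists of only polynomially many conditions, each involving at most two sequences.

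Section~\ref{sec:smoothed} answers our question. For uniformly random batches of any size $b\leq n-1$ and $d\geq3$, the expected number of iterations on a perturbed input is
\[
\widetilde O\left(\frac{n^{4+4/d}\,m^{3+16/d}\,(m+k)}{b\,\sigma^2}\right),
\]
where $\widetilde O$ hides logarithmic factors. In particular, it is enough to leave out one random sequence per iteration. For $d=2$ the expectation is still polynomial. For $d=1$, which is not covered in~\cite{BDER}, we get a polynomial bound with high probability. If an adversary picks the batches, the exponent of our bound is $O(1+b/d)$, whatever the value of $n$.

Section~\ref{sec:lower} shows that the perturbation is needed. For any choice of batches, and already for $n=d=1$, the worst case is $(m/k)^{\Omega(k)}$ iterations. For unmodified DBA the same construction gives $(m/k)^{\Omega(k\min\{n,d\})}$. Hence for $n\leq d$ the length of a run can be a constant power of the number of all assignments.

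\subsection{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and assume $m,k\geq2$. The input consists of sequences $\gamma_1,\dots,\gamma_n\in(\RR^d)^m$, and $\gamma_{i,p}$ is the $p$th point of $\gamma_i$. A \emph{warping path} leads from $(1,1)$ to $(m,k)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$. For such a path $w$ and $j\in[k]$, the set $w(j)=\{p:(p,j)\in w\}$ is a nonempty interval. The path is determined by the last elements of $w(1),\dots,w(k-1)$ and by which consecutive intervals overlap. So the set $\Warping$ of all warping paths satisfies $\abs{\Warping}\leq2^{k-1}\binom{m+k-2}{k-1}$. This is at most $(2m)^k$, and at most $(11m/k)^k$ if $m\geq k$.

For a sequence of \emph{centers} $C=(c_1,\dots,c_k)\in(\RR^d)^k$ let
\[\cost_i(w,C)=\sum_{(p,j)\in w}\norm{\gamma_{i,p}-c_j}^2 .\]
A path that minimises this cost is \emph{optimal} for $\gamma_i$ and $C$, and the minimum is their DTW distance. An \emph{assignment} is a tuple $\pi=(w_1,\dots,w_n)$ of warping paths, and we put $\Psi_\pi(C)=\sum_i\cost_i(w_i,C)$. The $j$th \emph{cluster} of $\pi$ is $S_j=\{(i,p):p\in w_i(j)\}$. Note that $n\leq\abs{S_j}\leq nm$. Let $\mu(S)$ be the mean of the points indexed by $S$, let $C_\pi=(\mu(S_1),\dots,\mu(S_k))$, and call $I_\pi=\Psi_\pi(C_\pi)$ the \emph{inertia} of $\pi$. Expanding squares gives
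\[\Psi_\pi(C)=I_\pi+\sum_{j=1}^k\abs{S_j}\,\norm{c_j-\mu(S_j)}^2 .\]

\subsection{The DBA Algorithm with Batches}

The algorithm produces assignments $\pi_0,\pi_1,\dots$. We denote the clusters of $\pi_t$ by $S_j^t$ and write $C^t=(c_1^t,\dots,c_k^t)$ for $C_{\pi_t}$.
\begin{enumerate}
\item Start with an arbitrary assignment $\pi_0$ and $t=1$.
\item The \emph{proposal} of $\gamma_i$ is its path in $\pi_{t-1}$ if that path is optimal for $C^{t-1}$. Otherwise it is an optimal path, selected by any fixed rule. If all proposals agree with $\pi_{t-1}$, stop.
\item Choose a \emph{batch} $A_t\subseteq[n]$. Obtain $\pi_t$ from $\pi_{t-1}$ by accepting the proposals of the sequences in $A_t$.
\item Increase $t$ and return to Step 2.
\end{enumerate}
An \emph{iteration} is one execution of Step 3. It is \emph{effective} if $\pi_t\neq\pi_{t-1}$. The choice $A_t=[n]$ is DBA, with the convention that optimal paths are kept. By \emph{random batches of size $b$} we mean that the $A_t$ are independent, uniformly random $b$-subsets of $[n]$. For every choice of batches, the algorithm stops exactly when it reaches a fixed point of DBA.

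In every iteration we have
\begin{equation}\label{eq:drop}
I_{\pi_{t-1}}\geq\Psi_{\pi_t}(C^{t-1})=I_{\pi_t}+\sum_{j=1}^k\abs{S_j^t}\,\norm{c_j^t-c_j^{t-1}}^2 ,
\end{equation}
and the inequality is strict if the iteration is effective. So there are fewer than $\abs{\Warping}^n$ effective iterations.

\section{Upper bounds}\label{sec:upper}

We give two kinds of bounds. The first counts assignments and applies to DBA on every input. The second uses the inertia as a potential and applies to batches on well-separated inputs.

\subsection{An unconditional upper bound}

The counting arguments in~\cite{BDER,BDGPR} compare entire warping paths. There are $m^{\Theta(k)}$ of them, which leads to the term $k^2$ in the exponent. We halve the center sequence recursively instead, as Gusfield~\cite{Gus} does for parametric shortest paths. We use the following form of the standard bound on sign patterns.

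\begin{theorem}[{see \cite[Theorem 6.2.1]{Mat}}]\label{thm:signs}
Any $M\geq1$ real polynomials of degree at most two in $D\geq2$ variables realise at most $(100M)^D$ sign vectors in $\{-,0,+\}^M$.
\end{theorem}

The \emph{pattern} of $C\in(\RR^d)^r$ records, for each contiguous piece $\gamma_i[p,q]$ of each input sequence, the set of all optimal warping paths between this piece and $C$. Let $Z(r)$ be the number of patterns that occur.

\begin{lemma}\label{lem:patterns}
We have $Z(r)\leq(200nm^4)^{dr\lceil\log_2r\rceil}$.
\end{lemma}
\begin{proof}
Clearly $Z(1)=1$. For $r\geq2$ split $C$ into halves $C'$ and $C''$ and fix the patterns of both. A path between $\gamma_i[p,q]$ and $C$ consists of a path between $\gamma_i[p,x]$ and $C'$ and a path between $\gamma_i[y,q]$ and $C''$, where $y\in\{x,x+1\}$. For each of the at most $2m$ pairs $(x,y)$, the fixed patterns determine the cheapest paths of this form. Their cost is therefore given by a fixed quadratic polynomial in $C$. The signs of the pairwise differences of these polynomials determine the optimal paths for $\gamma_i[p,q]$. Over all $i,p,q$ there are at most $2nm^4$ differences. Theorem~\ref{thm:signs} gives
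\[Z(r)\leq Z(\lceil r/2\rceil)\,Z(\lfloor r/2\rfloor)\,(200nm^4)^{dr},\]
and the claim follows by induction.
\end{proof}

\begin{theorem}\label{thm:worst}
DBA stops after at most $(200nm^4)^{dk\lceil\log_2k\rceil}$ iterations.
\end{theorem}
\begin{proof}
We argue as in~\cite{BDER}. Suppose that $C^s$ and $C^t$ have the same pattern, where $s<t$ and $\pi_t$ is not a fixed point. Then the paths of $\pi_{s+1}$ are optimal for $C^t$, so $I_{\pi_{s+1}}\leq\Psi_{\pi_{s+1}}(C^t)<I_{\pi_t}$. This contradicts~\eqref{eq:drop}. Hence each iteration starts from a new pattern, and Lemma~\ref{lem:patterns} applies.
\end{proof}

\subsection{Upper bounds based on geometric properties of the input}\label{sec:geometric}

When $\gamma_i$ is realigned, its part of a cluster may change from an interval $J$ to a different interval $J'$. We call a vector of the form $\one_{\{i\}\times J'}-\one_{\{i\}\times J}\in\{-1,0,1\}^{[n]\times[m]}$, with nonempty intervals $J\neq J'$, a \emph{shift} of $\gamma_i$. A \emph{$b$-shift} is a sum of at least one and at most $b$ shifts of distinct sequences. The \emph{pull} of a vector $a$ at a point $c\in\RR^d$ is
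\[R_a(c)=\sum_{i,p}a_{i,p}\,(\gamma_{i,p}-c).\]
If a cluster changes from $S$ to $S'$ and $a=\one_{S'}-\one_S$, then
\begin{equation}\label{eq:pull}
R_a(\mu(S))=\abs{S'}\,(\mu(S')-\mu(S))
\quad\text{and}\quad
R_a(\mu(S'))=\abs{S}\,(\mu(S')-\mu(S)).
\end{equation}
So a small movement of a center imposes a condition in which only the center and the exchanged points appear. This is the idea behind the approximate centers of Arthur, Manthey and R\"oglin~\cite{AMR}. We work with two properties of the input.

\medskip
\noindent\textbf{Normalization with parameter $B$:} All input points satisfy $\norm{\gamma_{i,p}}^2\leq B$.

\smallskip
\noindent\textbf{$(b,\delta)$-separation:} For all $b$-shifts $a,a'$ with $a'\neq\pm a$ and all $c\in\RR^d$,
\[\max\{\norm{R_a(c)},\norm{R_{a'}(c)}\}\geq\delta>0 .\]

Normalization is taken from~\cite{BDER}. As a path has fewer than $m+k$ pairs, it implies
\begin{equation}\label{eq:start}
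I_\pi\leq\Psi_\pi(0,\dots,0)\leq Bn(m+k)\qquad\text{for all }\pi .
\end{equation}

Consider two successive changes $S\to S'\to S''$ of one cluster, with difference vectors $a$ and $a'$. We never have $a'=a$, and $a'=-a$ means $S''=S$. Separation is therefore informative as soon as a cluster takes three values. The next lemma shows that this happens quickly, however the batches are chosen. It is a counterpart of the bound on the length of an epoch of $k$-means in~\cite{AMR}. Since the paths couple the choices of individual points, we compare the total costs of whole paths.

\begin{lemma}\label{lem:three}
Let $s<t$, and suppose that some sequence in the batch $A_s$ changes its path in iteration $t$. Then for some $j$ there are three different sets among $S_j^{s-1},\dots,S_j^t$.
\end{lemma}
\begin{proof}
Assume that every cluster takes at most two values in this range. Let $G$ be the set of sequences that change their path in iteration $t$. Increasing $s$ preserves the assumption, so let $s$ be the last iteration before $t$ whose batch meets $G$, and put $G'=G\cap A_s$. Each $i\in G'$ has the same path $w_i$ in $\pi_s,\dots,\pi_{t-1}$, and this path is optimal for $C^{s-1}$. Its path $w_i'$ in $\pi_t$ is strictly cheaper than $w_i$ for $C^{t-1}$. Hence
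\[D(C)=\sum_{i\in G'}\bigl(\cost_i(w_i',C)-\cost_i(w_i,C)\bigr)\]
satisfies $D(C^{t-1})<0\leq D(C^{s-1})$. Group the terms by center, so that $D(C)=\sum_jD_j(c_j)$. We obtain a contradiction by showing $D_j(c_j^{t-1})\geq D_j(c_j^{s-1})$ for every $j$.

If $w_i(j)=w_i'(j)$ for all $i\in G'$, then $D_j=0$. Otherwise $S=S_j^{t-1}$ and $S'=S_j^t$ differ on a sequence of $G'$, and they are the two values of the cluster. On that sequence $S_j^s$ agrees with $S$, so $S_j^s=S$. If also $S_j^{s-1}=S$, then $c_j^{s-1}=c_j^{t-1}$ and we are done.

It remains to consider $S_j^{s-1}=S'$. Every sequence on which $S$ and $S'$ differ then changes its path in both iterations $s$ and $t$, and so belongs to $G'$. Therefore
\[
D_j(c)=\sum_{(i,p)\in S'}\norm{\gamma_{i,p}-c}^2-\sum_{(i,p)\in S}\norm{\gamma_{i,p}-c}^2 .
\]
Up to an additive constant this equals $\abs{S'}\norm{c-\mu(S')}^2-\abs{S}\norm{c-\mu(S)}^2$. The last expression is nonnegative at $c_j^{t-1}=\mu(S)$ and nonpositive at $c_j^{s-1}=\mu(S')$.
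\end{proof}

\begin{theorem}\label{thm:adv}
Let the input be normalized with parameter $B$ and $(b,\delta)$-separated. With arbitrary batches of size at most $b$, the number of effective iterations is at most
\[(n+1)\left(1+\frac{n^2m^2(m+k)B}{\delta^2}\right).\]
\end{theorem}
\begin{proof}
During $n+1$ successive effective iterations some sequence changes its path twice. By Lemma~\ref{lem:three}, some cluster then undergoes successive changes $S\to S'\to S''$ with $S''\neq S$. Both changes are $b$-shifts, so one of them has a pull of norm at least $\delta$ at $\mu(S')$. By~\eqref{eq:pull} this change moves the center by at least $\delta/(nm)$. By~\eqref{eq:drop} it lowers the inertia by at least $\delta^2/(nm^2)$. Now apply~\eqref{eq:start}.
\end{proof}

For large $b$ we cannot expect $(b,\delta)$-separation with a useful $\delta$, because the pulls of many sequences can cancel almost exactly. Such a cancellation, however, depends on exactly which sequences take part.

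\begin{lemma}\label{lem:subset}
Let $r_1,\dots,r_n\in\RR^d$, and let $A$ be a uniformly random $b$-subset of $[n]$ with $1\leq b\leq n-1$. With probability at least $1/n$ we have $\norm{\sum_{i\in A}r_i}\geq\frac13\max_i\norm{r_i}$.
\end{lemma}
\begin{proof}
Let $r_1$ be a longest vector. Draw $A$ by choosing a uniform $(b+1)$-subset $A^+$ and deleting a uniform element. With probability $(b+1)/n$ we have $1\in A^+$. In that case put $r=\sum_{i\in A^+}r_i$ and $y=\max_{i\in A^+}\norm{r-r_i}$. From $\sum_{i\in A^+}(r-r_i)=br$ we get $\norm r\leq2y$, and thus $\norm{r_1}\leq3y$. With probability at least $1/(b+1)$ the deleted element attains the maximum $y$.
\end{proof}

As a consequence, random batches of any size below $n$ need separation only for single shifts.

\begin{theorem}\label{thm:rand}
Let the input be normalized with parameter $B$ and $(1,\delta)$-separated. With random batches of size $1\leq b\leq n-1$, the expected number of iterations from any $\pi_0$ is at most
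\[\frac nb\,(2+\ln n)\left(1+\frac{18\,n^3m^3(m+k)B}{\delta^2}\right).\]
\end{theorem}
\begin{proof}
Call iteration $t$ \emph{heavy} if the proposal of some sequence would change some cluster $j$ by a shift $a$ with $\norm{R_a(c_j^{t-1})}\geq\delta/m$, and \emph{light} otherwise. This depends on $\pi_{t-1}$ but not on $A_t$.

We first bound the number $H$ of heavy iterations. In a heavy iteration fix such a $j$. Let $r_i$ be the pull at $c_j^{t-1}$ of the shift that $\gamma_i$ proposes for cluster $j$, with $r_i=0$ if there is none. By~\eqref{eq:pull}, we have $\abs{S_j^t}(c_j^t-c_j^{t-1})=\sum_{i\in A_t}r_i$. By Lemma~\ref{lem:subset} and~\eqref{eq:drop}, the inertia drops by at least $(\delta/3m)^2/(nm)$ with conditional probability at least $1/n$. Summing the expected drops and using~\eqref{eq:start} gives
\begin{equation}\label{eq:heavy}
\EE H\leq 9n^3m^3(m+k)B/\delta^2 .
\end{equation}

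Next we show that during consecutive light iterations every cluster takes at most two values. Shifts of different sequences are neither equal nor opposite. So by separation, at most one sequence proposes to change a given cluster in a light iteration. Let $S\to S'\to S''$ be successive changes of a cluster, both in light iterations. They are single shifts $a$ and $a'$. We have $\norm{R_{a'}(\mu(S'))}<\delta/m$, and by~\eqref{eq:pull}
\[\norm{R_a(\mu(S'))}=\frac{\abs S}{\abs{S'}}\,\norm{R_a(\mu(S))}<m\cdot\frac\delta m=\delta .\]
Separation forces $a'=\pm a$, and so $S''=S$.

Finally, cut the infinite sequence of batches into \emph{rounds}, where a round ends as soon as its batches cover $[n]$. The lengths of the rounds are independent and identically distributed, with expectation at most
\[\sum_{t\geq0}\min\{1,n(1-b/n)^t\}\leq\frac nb(2+\ln n).\]
Suppose that a round consists of the iterations $s,\dots,t-1$ and that iteration $t$ is executed. We claim that one of the iterations $s,\dots,t$ is heavy. Since the algorithm has not stopped, some $\gamma_i$ proposes a new path in iteration $t$. Replace $A_t$ by $\{i\}$, which does not affect which of these iterations are light. As $i$ lies in a batch of the round, Lemma~\ref{lem:three} yields a cluster with three values. So the iterations cannot all be light.

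It follows that at most $2H+1$ rounds are begun. Whether a round is begun depends only on the earlier rounds, so Wald's identity and~\eqref{eq:heavy} complete the proof.
\end{proof}

\section{Smoothed Analysis}\label{sec:smoothed}

We use the model of~\cite{BDER}. All $nm$ points are placed arbitrarily in $[0,1]^d$, and every coordinate then receives independent Gaussian noise with mean $0$ and standard deviation $\sigma\leq1$. The initial assignment may depend on the perturbed input.

\begin{theorem}\label{thm:main}
Let $d\geq1$, and consider either of the following settings.
\begin{enumerate}
\item[(i)] The batches are random of size $1\leq b\leq n-1$. Let $T$ be the maximum over $\pi_0$ of the expected number of iterations on the perturbed input, and let
\[\Gamma=\frac{n^4m^3(m+k)\,(nm^4)^{4/d}\ln n}{b\,\sigma^2}.\]
\item[(ii)] The batches are arbitrary of size at most $b$. Let $T$ be the maximum number of effective iterations of any run on the perturbed input, and let
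\[\Gamma=\frac{n^3m^2(m+k)\,(nm^4)^{4b/d}}{\sigma^2}.\]
\end{enumerate}
For every $\tau\in(0,1)$, with probability at least $1-\tau$ over the perturbation,
\[T=O\bigl(\Gamma\,\tau^{-2/d}\ln(2nm/\tau)\bigr).\]
Moreover, $\EE T=O(\Gamma\ln(nm))$ for $d\geq3$, and $\EE T=O(\Gamma\,(nk\ln m)^2)$ for $d=2$. All hidden constants are absolute.
\end{theorem}

For $d=1$, the tail bound in setting (i) is polynomial smoothed complexity in the sense of Beier and V\"ocking~\cite{BV}. We prove the theorem by estimating the parameters $B$ and $\delta$ of a perturbed input.

\begin{lemma}\label{lem:norm}
With probability at least $1-\tau/2$, the input is normalized with parameter $B=6d+8\ln(2nm/\tau)$.
\end{lemma}
\begin{proof}
A standard Gaussian vector $g\in\RR^d$ has $\EE e^{\norm g^2/4}=2^{d/2}$. Markov's inequality gives $\PP\{\norm g^2\geq2d+4x\}\leq e^{-x}$. An input point with noise $\sigma g$ has squared norm at most $2d+2\norm g^2$. Take $x=\ln(2nm/\tau)$ and a union bound over the points.
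\end{proof}

\begin{lemma}\label{lem:sep}
The input fails to be $(b,\delta)$-separated with probability at most
\[(nm^4)^{2b}\left(\frac{5\delta}{\sigma\sqrt d}\right)^d .\]
\end{lemma}
\begin{proof}
There are fewer than $nm^4$ shifts, and hence at most $(nm^4)^{2b}$ pairs of $b$-shifts. Fix a pair with $a'\neq\pm a$. We eliminate the unknown point $c$. Choose $\lambda,\lambda'$ with $\max\{\abs\lambda,\abs{\lambda'}\}=1$ such that the entries of $f=\lambda a+\lambda'a'$ sum to zero. Then for every $c$,
\[\lambda R_a(c)+\lambda'R_{a'}(c)=\sum_{i,p}f_{i,p}\gamma_{i,p}.\]
If the pair violates separation at any $c$, the right-hand side has norm less than $2\delta$. It is a Gaussian vector whose coordinates are independent with variance $\sigma^2\norm f^2$.

The vectors $a,a'$ are nonzero with entries in $\{-1,0,1\}$, so $a'\neq\pm a$ makes them linearly independent. On some two coordinates they therefore form a matrix whose determinant is a nonzero integer. By Cramer's rule, the absolute values of $f$ on these two coordinates sum to at least $1$. Thus $\norm f^2\geq1/2$, and the density of the Gaussian vector is at most $(\pi\sigma^2)^{-d/2}$. A ball of radius $2\delta$ has volume at most $(8\pi e\delta^2/d)^{d/2}$. Since $8e<25$, the lemma follows by a union bound.
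\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $b'=1$ in setting (i) and $b'=b$ in setting (ii). Choose $B$ as in Lemma~\ref{lem:norm} and $\delta=\frac15\sigma\sqrt d\,(\tau/2)^{1/d}(nm^4)^{-2b'/d}$. With probability at least $1-\tau$, the input is normalized and $(b',\delta)$-separated, where
\[\frac B{\delta^2}=O\left(\frac{(nm^4)^{4b'/d}\ln(2nm/\tau)}{\sigma^2\tau^{2/d}}\right).\]
Theorems~\ref{thm:rand} and~\ref{thm:adv} now give the tail bound.

On every input we have $T\leq M:=n(2m)^{nk}$. Indeed, there are fewer than $(2m)^{nk}$ effective iterations, and with random batches each iteration is effective with conditional probability at least $1/n$. Integrating the quantile function of $T$ yields
\[\EE T\leq1+O(\Gamma)\int_{1/M}^1\tau^{-2/d}\ln(2nm/\tau)\,\mathrm d\tau .\]
The integral is $O(\ln(nm))$ for $d\geq3$, and $O(\ln^2M)=O((nk\ln m)^2)$ for $d=2$.
\end{proof}

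\begin{remark}
Section~\ref{sec:geometric} never uses that all warping paths are allowed. Theorem~\ref{thm:main} therefore remains true if each sequence is restricted to an arbitrary nonempty subset of $\Warping$, for example by a warping window or by slope constraints.
\end{remark}

\section{Lower bound}\label{sec:lower}

We now construct unperturbed inputs on which the algorithm is slow. The lower bound in~\cite{BDER} makes DBA follow a run of $k$-means in the plane. Like Vattani's construction~\cite{Vat}, ours is a chain of gadgets of geometrically decreasing scale in which each gadget restarts the next. The gadgets themselves are different. They rely on the order constraints of warping paths, they fit into one real-valued sequence, and each uses four centers to restart its successor an arbitrary number $N$ of times.

\subsection{Construction}

A gadget is a long periodic stretch of a sequence. Three consecutive centers can be matched to any one of its periods, and the chosen period is the state of the gadget. Small modifications of the periods make these centers advance by one period per iteration, except that in every second state they wait until the next gadget has finished. Neighbouring gadgets communicate through the center between them, which absorbs the unused periods.

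Fix integers $L,N\geq1$ and $1\leq\rho\leq\min\{n,d\}$. Let $K=2N+1$, $k=4L+1$ and $m\geq5L(K+1)+1$. Let $e_1,\dots,e_d$ be the standard basis of $\RR^d$.

\subparagraph{The skeleton}
Choose distinct unit vectors $P_1,\dots,P_L\in\RR^3$ with coordinate sum zero that are sufficiently close to $P^*=(1,-2,1)/\sqrt6$. Reading each $P_z$ as three consecutive numbers, and powers as repetition, define
\[
\gamma^\circ=0,\,(P_1,0,0)^{K+1},\dots,(P_L,0,0)^{K+1}
\qquad\text{and}\qquad
C^\circ=0,\,P_1,\,0,\,P_2,\,0,\dots,P_L,\,0 .
\]
We identify numbers with multiples of $e_1$. In the skeleton, the \emph{active} sequences $\gamma_1,\dots,\gamma_\rho$ equal $\gamma^\circ$ and the remaining \emph{passive} sequences equal $C^\circ$. All are padded with trailing zeros to length $m$.

The $K+1$ copies of $P_z$ in an active sequence are the \emph{blocks} of \emph{zone} $z$. The three centers at the place of $P_z$ in $C^\circ$ form the \emph{pointer} of zone $z$. The other $L+1$ centers are \emph{registers}. A path of an active sequence is \emph{regular} if it matches each pointer one-to-one with a block of its own zone and matches every other point to exactly one register. Regular paths correspond to choices of one block per zone.

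\subparagraph{Levels}
We traverse the zones of $\gamma_1$ from left to right, then those of $\gamma_2$ from right to left, and so on up to $\gamma_\rho$. The pairs of a sequence and a zone, in this order, are the \emph{levels} $1,\dots,\Lambda$, where $\Lambda=\rho L$. Of the two registers next to the pointer of a level, the one met first is its \emph{input} and the other is its \emph{output}. The output of level $\ell$ is the input of level $\ell+1$, also when the traversal turns. We number the blocks of each level $0,\dots,K$, starting on the input side. If level $\ell$ lies in $\gamma_i$, we put $g_\ell=e_i$. We also put $g_0=e_1$.

\subparagraph{The modification}
We use two parameters. First $\eta>0$ is chosen sufficiently small in terms of everything above, and then $\eps>0$ is chosen sufficiently small in terms of $\eta$. For $0\leq s\leq K$ let
\[
\alpha_s=\begin{cases}1&s=K\\0&\text{otherwise,}\end{cases}
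\qquad
\beta_s=\begin{cases}1&s\text{ even}\\0&s\text{ odd.}\end{cases}
\]
We regard three consecutive points as an element of $\RR^3\otimes\RR^d$ with its usual inner product. Let $\one=(1,1,1)$, and let $U_z\in\RR^3$ be a unit vector orthogonal to $\one$ and $P_z$. For a level $\ell$ in zone $z$ define
\[
Y_s^\ell=s\sqrt{10Kn}\;U_z\otimes g_\ell-\tfrac13\,\one\otimes(\alpha_sg_{\ell-1}+\beta_sg_\ell),
\]
\[
\theta_0^\ell=0,\qquad\theta_{s+1}^\ell-\theta_s^\ell=10K(2s-\beta_s)\pm\frac\eta{nm},
\]
where the sign is $+$ for $\ell<\Lambda$ and $-$ for $\ell=\Lambda$. We replace block $s$ of level $\ell$ by
\[\bigl(1-\tfrac12\eps^2\eta^{2\ell}\theta_s^\ell\bigr)\,P_z\otimes e_1+\eps\eta^\ell\,Y_s^\ell .\]
For $1\leq s\leq K$ we also replace one of the two zeros between blocks $s-1$ and $s$ by
\[\eps\eta^\ell(\alpha_sg_{\ell-1}+\beta_{s-1}g_\ell).\]
The passive sequences are not modified.

\subsection{Analysis}

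We first check that only regular paths matter.

\begin{lemma}\label{lem:regular}
In the skeleton, the optimal paths between an active sequence and $C^\circ$ are exactly the regular ones. A passive sequence has a unique optimal path.
\end{lemma}
\begin{proof}
Consecutive entries of $C^\circ$ differ, so a passive sequence has exactly one path of cost zero. For an active sequence, the cost of $w$ is
\[\sum_{(p,j)\in w}(\gamma^\circ_p)^2-\sum_{j=1}^k\ \sum_{p\in w(j)}c_j^\circ(2\gamma_p^\circ-c_j^\circ).\]
The first sum is minimal exactly if no nonzero point is used twice. Registers contribute nothing to the second sum.

Suppose first that all $P_z$ equal $P^*$. The five points of a period contribute $\frac16(1,-5,1,-1,-1)$ to the inner sum of a positive center, and $\frac16(-8,4,-8,-4,-4)$ to that of a negative center. In both cases the inner sum is maximal exactly if $w(j)$ is a single point equal to the center. Regular paths meet all these conditions at once. So every optimal path matches each pointer one-to-one with some block. It also uses no point twice, since of two consecutive centers at least one belongs to a pointer.

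There are finitely many paths, so optimal paths still have these properties when the $P_z$ are close to $P^*$. If such a path matches pointer $z$ with a block of zone $\phi(z)$, its cost is $\sum_p(\gamma_p^\circ)^2-\sum_z(2\ip{P_z,P_{\phi(z)}}-1)$. As the $P_z$ are distinct unit vectors, this is minimal exactly if $\phi(z)=z$ for all $z$.
\end{proof}

Call an assignment \emph{regular} if the active sequences have regular paths and the passive sequences have the path from Lemma~\ref{lem:regular}. It is described by the \emph{states} $s_1,\dots,s_\Lambda$, where $s_\ell$ is the block chosen in level $\ell$. For each of the finitely many regular assignments $\pi$, the input tends to the skeleton and $C_\pi$ tends to $C^\circ$ as $\eps\to0$. So for small $\eps$, every iteration leads from a regular assignment to a regular assignment.

We now compute $C_\pi$ for a regular $\pi$. The three points of block $s$ of level $\ell$ sum to $-\eps\eta^\ell(\alpha_sg_{\ell-1}+\beta_sg_\ell)$. Since $\alpha_0=\beta_K=0$, the sums of the modified points on the input side and on the output side of block $s$ telescope to
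\begin{equation}\label{eq:sides}
\eps\eta^\ell\alpha_s\,g_{\ell-1}\qquad\text{and}\qquad\eps\eta^\ell\beta_s\,g_\ell ,
\end{equation}
respectively. A register is the sum of these contributions from its adjacent levels, divided by the size of its cluster. The pointer of zone $z$ is
\begin{equation}\label{eq:pointer}
\kappa\,P_z\otimes e_1+\frac\eps n\sum_{\ell\text{ in zone }z}\eta^\ell\,Y_{s_\ell}^\ell,
\end{equation}
with a scalar $\kappa$ that tends to $1$ as $\eps\to0$. All $Y_s^\ell$ of zone $z$ are orthogonal to $P_z\otimes e_1$.

A regular path $w$ of $\gamma_i$ uses each point once. Up to a constant, its cost is therefore $\sum_j\bigl(\abs{w(j)}\norm{c_j}^2-2\sum_{p\in w(j)}\ip{c_j,\gamma_{i,p}}\bigr)$. By~\eqref{eq:sides} this is a constant plus one term for each level of $\gamma_i$, which depends only on the block $x$ that $w$ chooses in that level. To state the term of level $\ell$, write its input as $\eps\eta^\ell u$, its output as $\eps\eta^\ell v$, and its pointer as $\kappa P_z\otimes e_1+\eps\eta^\ell V$. Increasing $x$ by one transfers five points from the output to the input. So the term is $\eps^2\eta^{2\ell}F_\ell(x)$, where
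\begin{equation}\label{eq:F}
F_\ell(x)=\kappa\theta_x^\ell-2\ip{V,Y_x^\ell}+5x\bigl(\norm u^2-\norm v^2\bigr)-2\alpha_x\ip{u,g_{\ell-1}}-2\beta_x\ip{v,g_\ell}.
\end{equation}
One iteration of DBA moves every level $\ell$ to a minimiser of $F_\ell$. We say that a level is \emph{waiting} if its state is odd and smaller than $K$.

\begin{lemma}\label{lem:step}
Suppose that the levels $1,\dots,\ell-1$ are waiting and that $s=s_\ell<K$. Then the next iteration of DBA acts as follows.
\begin{enumerate}
\item[(a)] If $s$ is even, level $\ell$ moves to $s+1$. Level $\ell+1$, if it exists, moves to $0$.
\item[(b)] If $s$ is odd, level $\ell$ moves to $s+1$ if $\ell=\Lambda$ or $s_{\ell+1}=K$, and stays at $s$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
In~\eqref{eq:F} only $\kappa$ depends on $\eps$. We show that the claimed states are the unique minimisers for $\kappa=1$, which suffices for small $\eps$. The $O$-notation refers to $\eta\to0$ with $n,m,K,L$ fixed.

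A waiting level contributes zero to both sums in~\eqref{eq:sides}. If it lies in $\gamma_i$, its contribution to~\eqref{eq:pointer} is a multiple of $U_z\otimes e_i$. This is orthogonal to every $Y_x^{\ell'}$ of another level $\ell'$ in the same zone, since that level lies in another sequence. So we may drop the contributions of the levels $1,\dots,\ell-1$ when evaluating $F_\ell$ and $F_{\ell+1}$.

Let $S$ be the cluster of the output of level $\ell$. Put $\alpha'=\alpha_{s_{\ell+1}}$. Let $\chi=1$ if level $\ell+1$ lies in the same zone as level $\ell$, and $\chi=0$ otherwise. For $\ell=\Lambda$ put $\alpha'=\chi=0$. Since $\alpha_s=0$, the quantities in $F_\ell$ are
\[
u=O(\eta),\qquad
v=\frac{\beta_s+\eta\alpha'}{\abs S}\,g_\ell+O(\eta^2),\qquad
V=\frac1nY_s^\ell+\frac{\chi\eta}nY_{s_{\ell+1}}^{\ell+1}+O(\eta^2).
\]
Moreover, $\ip{Y_s^\ell,Y_x^\ell}=10Kn\,sx+\frac13\beta_s\ip{g_\ell,\alpha_xg_{\ell-1}+\beta_xg_\ell}$. The main part of $F_\ell$ is thus $G(x)=\theta_x^\ell-20Ksx$, which has the increments
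\begin{equation}\label{eq:G}
G(x+1)-G(x)=10K\bigl(2(x-s)-\beta_x\bigr)\pm\frac\eta{nm}.
\end{equation}

(a) Let $s$ be even. By~\eqref{eq:G} we have $G(x)\geq G(s+1)+10K-O(\eta)$ for all $x\neq s+1$. Up to $O(\eta)$, the difference $F_\ell(x)-G(x)$ equals
\[-\frac2{3n}\ip{g_\ell,\alpha_xg_{\ell-1}+\beta_xg_\ell}-\frac{5x}{\abs S^2}-\frac{2\beta_x}{\abs S},\]
which lies in $[-5K-3,0]$. As $10K>5K+3$, the unique minimiser of $F_\ell$ is $s+1$.

Now consider $F_{\ell+1}$, whose quantities are normalised by $\eps\eta^{\ell+1}$. There we have $u=g_\ell/(\eta\abs S)+O(1)$ and $V=O(1/\eta)$. We also have $v=O(1)$, because the output of level $\ell+1$ can be adjacent to level $\ell$ only as its input, and $\alpha_s=0$. Hence $F_{\ell+1}(x)=5x/(\eta\abs S)^2+O(1/\eta)$, and the unique minimiser is $0$.

(b) Let $s$ be odd. Then $\beta_s=0$ and $F_\ell=G+O(\eta)$. By~\eqref{eq:G}, only $s$ and $s+1$ can be minimisers. Since $s+1$ is even, we have $\alpha_{s+1}=0$ and $\beta_{s+1}=1$, so
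\[Y_{s+1}^\ell-Y_s^\ell=\bigl(\sqrt{10Kn}\,U_z-\tfrac13\one\bigr)\otimes g_\ell .\]
If $\chi=1$, then $g_{\ell+1}\perp g_\ell$, and the inner product of this difference with $Y_{s_{\ell+1}}^{\ell+1}$ is $\alpha'/3$. Therefore
\[F_\ell(s+1)-F_\ell(s)=\pm\frac\eta{nm}-2\eta\alpha'\left(\frac1{\abs S}+\frac\chi{3n}\right)+O(\eta^2).\]
For $\ell=\Lambda$ this is negative. For $\ell<\Lambda$ it is positive if $\alpha'=0$, and negative if $\alpha'=1$, because $\abs S\leq nm$.
\end{proof}

\begin{lemma}\label{lem:count}
Suppose that the levels $1,\dots,\ell-1$ are waiting and that $s_\ell=0$. Then level $\ell$ reaches state $K$, and its first arrival there takes at least $N^{\Lambda-\ell+1}$ iterations of DBA. During these iterations the levels $1,\dots,\ell-1$ keep their states.
\end{lemma}
\begin{proof}
In an iteration that starts with $s_\ell<K$, each of the levels $1,\dots,\ell-1$ is waiting and has a successor that is not in state $K$. By Lemma~\ref{lem:step}(b), none of them moves.

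For the remaining claims we use downward induction on $\ell$. Level $\Lambda$ advances by one in every iteration and so needs $K\geq N$ iterations. Let $\ell<\Lambda$. From an even state, level $\ell$ advances by one and level $\ell+1$ is reset to $0$. If the new state is not $K$, then level $\ell$ is waiting. By induction it keeps waiting for at least $N^{\Lambda-\ell}$ iterations, until level $\ell+1$ reaches $K$. It then advances to the next even state. This happens in each of the $N$ states $1,3,\dots,K-2$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n,d\geq1$, let $k\geq5$ with $k\equiv1\pmod4$, and let $m\geq10k$.
\begin{enumerate}
\item[(i)] There are $n$ sequences of $m$ points in $\RR^d$ and an initial assignment from which DBA needs at least $(m/5k)^{\min\{n,d\}(k-1)/4}$ iterations.
\item[(ii)] There are $n$ sequences of $m$ real numbers and an initial assignment from which every choice of batches needs at least $(m/5k)^{(k-1)/4}$ effective iterations to reach a fixed point.
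\end{enumerate}
\end{theorem}
\begin{proof}
Take $L=(k-1)/4$ and $N=\lfloor(m-1)/(10L)\rfloor-1$. Then $5L(K+1)+1\leq m$ and $N\geq\frac{2m}{5k}-2\geq\frac m{5k}$. Start with all levels in state $0$. By Lemma~\ref{lem:count} with $\ell=1$, DBA performs at least $N^{\rho L}$ iterations. It cannot meet a fixed point earlier, since level $1$ would then never reach $K$. The choice $\rho=\min\{n,d\}$ proves (i).

For (ii) take $\rho=d=1$. Only $\gamma_1$ ever proposes a new path. So an iteration acts like an iteration of DBA if its batch contains $1$, and has no effect otherwise.
\end{proof}

There are at most $(11m/k)^{nk}$ assignments. For $n\leq d$, and $k,m$ as in the theorem, the worst-case number of iterations of DBA is therefore $(m/k)^{\Theta(nk)}$.

\section{Conclusions}

The number of sequences being averaged is no obstacle to a polynomial smoothed bound. On a perturbed input, the algorithm can make negligible progress for a long time only if the pulls of different sequences on the same center cancel. Leaving out one random sequence per iteration breaks these cancellations often enough, and it preserves the set of fixed points. The particular fixed point that is reached may change.

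Our results have three limitations. First, Lemma~\ref{lem:subset} is false for $b=n$, and we claim no polynomial smoothed bound for unmodified DBA when $n/d$ is unbounded. Second, for $d=1$ our tail bound is too weak to bound the expectation over the perturbation. Third, the worst case of DBA is not fully determined when $n$ is much larger than $d$. If $n\geq d$ is polynomial in $m$ and $k\leq m^{1-\Omega(1)}$, then Theorems~\ref{thm:worst} and~\ref{thm:lower} place it between $m^{\Omega(dk)}$ and $m^{O(dk\log k)}$. It would be interesting to know whether the logarithm is needed.

\end{document}
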